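# Entropy Regularized LPBoost with a Weak Oracle Can Need Nearly 1/ε² Iterations on Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $N$ examples with capping parameter $\nu\le N/2$, Entropy Regularized LPBoost reaches accuracy $\epsilon$ in $O(\epsilon^{-2}\ln\frac N\nu)$ iterations. We ask how far this bound improves when the base hypotheses are simple. For decision stumps on $p$ features we reduce it to $O(\frac p\epsilon\ln\frac N\nu)$, up to logarithmic factors.

Our main result is that a second threshold removes the improvement. For every small $\epsilon$ we construct $N<1/\epsilon$ labeled points on a line on which the algorithm, run with intervals and their complements and any $\nu\le N/4$, can be forced to take $\epsilon^{-2+o(1)}$ iterations. The oracle has the largest admissible guarantee, but it is adversarial and need not maximize the edge. The algorithm itself is responsible for the slowdown: a variant that recombines the endpoints of past intervals needs a number of iterations nearly linear in $1/\epsilon$, against every oracle.

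## 1 Introduction

A boosting algorithm repeatedly hands a distribution on the training examples to an oracle and receives a base hypothesis in return. A totally corrective algorithm chooses this distribution by solving an optimization problem that involves all hypotheses received so far. Entropy Regularized LPBoost, due to Warmuth, Glocer and Vishwanathan [12], minimizes their maximum edge plus a relative entropy. Unlike LPBoost, which can need $\Omega(N)$ iterations [11], it comes with an $O(\epsilon^{-2}\ln\frac N\nu)$ iteration bound. The oracle is only required to return hypotheses whose edge is at least some guarantee $g$.

The much cheaper corrective algorithm of [9] has the same bound, yet it needed far more iterations in the experiments of [12]. One possible explanation is that base hypotheses are usually simple. A simple class has few essentially different members, and a totally corrective algorithm never asks for the same one twice. Does the iteration bound improve for such classes?

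The known lower bounds leave this open. The bounds of order $\epsilon^{-2}$ in [2, 6, 3] use specially constructed hypothesis classes. Those in [6, 3] count the hypotheses in any good convex combination, so by Carathéodory's theorem they cannot exceed $N+1$. Likewise, the lower bound for the related bundle method in [8] lasts for fewer iterations than the dimension.

There is also evidence that simplicity helps. Alon, Gonen, Hazan and Moran [1] boost classes of bounded VC dimension with $\tilde O(1/g)$ oracle calls, using aggregation rules more general than voting. For weighted votes of halfspaces in $\mathbb R^k$ they prove a lower bound of $\tilde\Omega(g^{-2+2/(k+1)})$, whose exponent stays below 2 for each fixed $k$. Siegel and Xu [10] show that the orthogonal greedy algorithm, which refits all coefficients without constraints, automatically speeds up on dictionaries of small metric entropy. Entropy Regularized LPBoost also refits all coefficients, but over the simplex. It is a fully corrective Frank-Wolfe method [7].

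We show that it speeds up for hypotheses with one threshold and can fail to do so for hypotheses with two. The table gives the worst-case number of iterations for the standard choice of the regularization parameter, with $\nu\le N/4$ and $N$ at most polynomial in $1/\epsilon$. The worst case is over training sets and oracles.

| Base class on the line | Entropy Regularized LPBoost | Best achievable by a convex combination |
|---|---|---|
| Stumps | $\epsilon^{-1+o(1)}$ | $\epsilon^{-1+o(1)}$ |
| Intervals and complements | $\epsilon^{-2+o(1)}$ | $\epsilon^{-1+o(1)}$ |

In the last column the booster may form new base hypotheses from the thresholds it has received. Our hard training set has only $O(N^2)$ distinct interval hypotheses, and the algorithm collects $N^{2-o(1)}$ of them while its training error stays at least $8/17$.

The proof makes the algorithm run a counter. Recursive constructions of this kind go back to Klee and Minty [5]. The difficulty here is that each hypothesis has just two thresholds with which to address all digits of the counter, and every step must have an edge of order $1/N$ or more.

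**Outline:** Section 2 fixes the notation and gives a test for identifying the algorithm's distribution. The counter is built in Section 3 and turned into a training set in Section 4. Section 5 proves the lower bound and Section 6 the upper bounds. We end with open problems in Section 7.

## 2 The Boosting Setting and Entropy Regularized LPBoost

The examples are $(x_n,y_n)$, $n=1,\dots,N$, with $y_n=\pm1$. A distribution $\mathbf d$ on them is *capped* if $d_n\le1/\nu$ for all $n$, where $1\le\nu\le N$. For a hypothesis $h^q$ let $u^q_n=y_nh^q(x_n)$. Its *edge* is $\mathbf u^q\cdot\mathbf d$. Let $\mathbf d^0$ be uniform, let $\Delta$ denote the relative entropy, and put
$$P^t(\mathbf d)=\max_{q\le t}\mathbf u^q\cdot\mathbf d+\frac1\eta\Delta(\mathbf d,\mathbf d^0),$$
where an empty maximum equals $-1$.

**Algorithm 1.** Entropy Regularized LPBoost [12]. For $t=1,2,\dots$:

1. Query the oracle at $\mathbf d^{t-1}$ and call its answer $h^t$.
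2. Compute $\delta^t=\min_{1\le q\le t}P^q(\mathbf d^{q-1})-P^{t-1}(\mathbf d^{t-1})$.
3. If $\delta^t\le\epsilon/2$, put $T=t-1$ and return a convex combination of $h^1,\dots,h^T$ with the largest soft margin.
4. Otherwise let $\mathbf d^t$ be the minimizer of $P^t$ over capped distributions.

By duality, the largest soft margin after $t$ iterations is $P^t_{\rm LP}=\min_{\mathbf d}\max_{q\le t}\mathbf u^q\cdot\mathbf d$, with $\mathbf d$ capped. The corresponding value for the whole base class is $P_{\rm LP}$.

**The oracle:** An oracle has *guarantee* $g$ if its answer to every capped distribution has edge at least $g$. The largest admissible guarantee is $P_{\rm LP}$. We call $\eta=\frac2\epsilon\ln\frac N\nu$ the *standard choice*. When this value is at least $1/2$, Theorem 1 of [12] states that $T\le\frac{32}{\epsilon^2}\ln\frac N\nu$ and $P^T_{\rm LP}\ge g-\epsilon$.

**The base classes:** A *stump* on the line is a function $\pm\operatorname{sign}(x-\theta)$, where $\theta\in[-\infty,\infty]$ is not a data point. A stump on $\mathbb R^p$ applies such a function to one feature. An *interval hypothesis* is a product of two stumps on the line. This class contains the stumps, the constants, and the complements of its members.

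Any labeling of $N$ distinct points on the line is a sum of at most $N$ stumps: one for each change of label, and possibly a constant. Hence, for both classes and such points,
$$P_{\rm LP}\ge1/N.\tag{1}$$

The following standard optimality test will let us follow the algorithm exactly.

**Lemma 1.** *Suppose $h^1,\dots,h^t$ include both constants $\pm1$. Let $f=\sum_q\alpha_qh^q$ with $\alpha_q\ge0$ and $\sum_q\alpha_q\le\eta$. Put $Z=\sum_ne^{-y_nf(x_n)}$ and $d_n=e^{-y_nf(x_n)}/Z$. Assume that $\mathbf d$ is capped and that $\mathbf u^q\cdot\mathbf d\le0$ for all $q\le t$, with equality when $\alpha_q>0$. Then $\mathbf d^t=\mathbf d$ and $Z\le N$.*

*Proof.* Let $\mathbf d'$ be capped and let $\gamma=\max_q\mathbf u^q\cdot\mathbf d'$. The two constants ensure $\gamma\ge0$. Since $\ln(d_n/d^0_n)=\ln\frac NZ-\sum_q\alpha_qu^q_n$,
$$\eta P^t(\mathbf d')=\Big(\eta\gamma-\sum_q\alpha_q\mathbf u^q\cdot\mathbf d'\Big)+\Delta(\mathbf d',\mathbf d)+\ln\frac NZ .$$
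The bracket is nonnegative and vanishes at $\mathbf d'=\mathbf d$. So $\mathbf d$ is the unique minimizer, and $\ln\frac NZ=\Delta(\mathbf d,\mathbf d^0)\ge0$. □

## 3 The Counter Construction

In this section we describe a system of constraints in which each constraint is violated at the optimum for its predecessors. Fix integers $b\ge2$ and $L\ge1$, and let $B=b^2$. The counter has $L$ digits in base $B$. Each additional digit multiplies the number of counter states by $b^2$, but it will multiply the number of examples by only $O(b)$.

**Units and links:** A *unit* is a string that has a level and a sign. A unit of level $0$ or $-1$ is a single *marker*. A unit $X$ of level $j\ge1$ and sign $\sigma$ is
$$[\,X_1\,]\;[\,X_2\,]\cdots[\,X_B\,]\;Y_1\,Y_2\cdots Y_b .$$
The *arms* $X_i$ are units of level $j-2$ and sign $\sigma$. The *hubs* $Y_i$ are units of level $j-1$ and sign $-\sigma$. The pair of brackets around $X_i$ is the *link* $\ell(X,i)$, which has level $j$ and sign $\sigma$.

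We fix one unit of level $L$ and sign $+1$, and treat all occurrences of units and links inside it as distinct. For $0\le i<L$, the number $n_i$ of units of level $L-i$ satisfies $n_0=1$, $n_1=b$ and $n_i=bn_{i-1}+b^2n_{i-2}$. By induction,
$$n_i\le(2b)^i.\tag{2}$$

**Chains and paths:** Let $X$ have level $j$ and let $v$ be a word over $\{1,\dots,B\}$ of length at least $j$. If $j\le0$, the *chain* $C(X,v)$ is empty and ends at the marker $X$. Otherwise it consists of $\ell(X,v_j)$ followed by $C(X_{v_j},v)$.

For $j\ge1$ and $v$ of length exactly $j$, the *path* $\Pi(X,v)$ is the union of its *own chain* $C(X,v)$ and its *hub chain* $C(Y_{\lceil v_j/b\rceil},v)$. It has level $j$, and its *head* is $\ell(X,v_j)$. We use two properties of paths.

- **(A)** The path $\Pi(X,v)$ has exactly one link of each level $1\le k\le j$. This link has the form $\ell(Y,v_k)$, and the path contains all of $C(Y,v)$.
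- **(B)** If two paths share a link, then one contains the head of the other, or they belong to the same unit and use the same hub.

Property (A) holds because the two chains cover the two parities of levels.

For (B), note that a link of a unit $Y$ can be directly preceded in a chain only by the link that brackets $Y$ as an arm. So if two chains meet, one contains the first link of the other. If that link is the head of the other path, we are done. Otherwise it belongs to a hub, has no predecessor, and is the first link of both chains. Then it is the head of the first path, or both chains are hub chains in the same hub.

**Responses:** For $1\le j\le L$ define
$$a_j=2^{L+3-j},\qquad r_j=32Ba_1(32b)^{j-1},\qquad r'_1=r_1+a_1,\qquad r'_j=r_j-a_j\quad(j\ge2).$$
These numbers are positive multiples of 8. They satisfy $r'_j\le2r_j$ and
$$\sum_{k\le j}(r'_k-r_k)=a_j.\tag{3}$$
The *response* of a link of level $j$ to a *load* $\xi\ge0$ is the increasing function
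$$z_j(\xi)=r'_j(1-e^{-\xi})+r_j(e^\xi-1).$$
We have $z_j(\xi)\ge r_j\xi$ for all $\xi\ge0$, and $z_j(\xi)\le4r_j\xi$ for $\xi\le1$. For a link $\ell$ we write $r_\ell,r'_\ell,z_\ell$ for the quantities of its level.

**Equilibria:** Let $S$ be a set of paths with multipliers $\lambda_\Pi\ge0$. The load of a link is $\xi_\ell=\sum_{\Pi\in S,\,\Pi\ni\ell}\lambda_\Pi$. The *deficit* of any path $\Pi$ of level $j$ is
$$\operatorname{def}(\Pi)=a_j-\sum_{\ell\in\Pi}z_\ell(\xi_\ell).$$
The multipliers form an *equilibrium* of $S$ if $\operatorname{def}(\Pi)\le0$ for all $\Pi\in S$, with equality when $\lambda_\Pi>0$. These are the optimality conditions for minimizing the convex function
$$\sum_\ell\int_0^{\xi_\ell}z_\ell(\xi)\,d\xi-\sum_{\Pi\in S}a_{\operatorname{level}(\Pi)}\lambda_\Pi$$
over $\boldsymbol\lambda\ge\mathbf 0$. The function is coercive there, so an equilibrium exists.

In an equilibrium, every link with positive load lies on a path of deficit zero. Therefore
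$$\xi_\ell\le\frac{a_1}{r_j}=\frac{(32b)^{1-j}}{32B}\qquad\text{for every link }\ell\text{ of level }j.\tag{4}$$

**The order:** A word $v$ precedes a word $s$ if $v$ properly extends $s$, or if $v$ has the smaller letter at the first position where they differ. This is the postorder of the tree of words. We order all paths by their words, breaking ties arbitrarily.

The idea is as follows. Once all extensions of a word have been used, the paths of the word itself raise the responses of their heads. This makes the paths of the extensions slack. Their multipliers return to zero, and their links can be used again.

**Lemma 2.** *Let $\Pi^*$ be a path of level $j$ and let $S$ be the set of its predecessors. Then $S$ has an equilibrium in which $\operatorname{def}(\Pi^*)\ge a_j/4\ge2$.*

*Proof.* Write $\Pi^*=\Pi(X,s)$. Call a path in $S$ *holding* if its word is $s$, or is $s_1\cdots s_{k-1}i$ with $k\le j$ and $i<s_k$. Call the heads of these paths *held*. The held links are all $\ell(Y,i)$ with $Y$ of level $k\le j$ and $i<s_k$, together with some links $\ell(Y,s_j)$ of level $j$ with $Y\ne X$. By (A), the only held link on a holding path is its head, and $\Pi^*$ contains no held link.

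Call any other path in $S$ *blocked* if it contains a held link, and *free* otherwise. The word of such a path properly extends either $s$ or some $s_1\cdots s_{k-1}i$ with $i<s_k$. In the second case its link of level $k$ is held. It follows that the word of every free path properly extends $s$, and that every blocked path contains a held link of a level below its own.

Group the holding paths by unit and hub. A group has at most $b$ paths, which have a common hub chain and disjoint own chains. By (B), different groups share no link. Nor does a free path meet a holding path: it contains no held link, and its own head has level above $j$. So we can assign multipliers to each group and to the free paths independently.

Give all paths in a group of level $k$ the common multiplier $\lambda$ that makes their deficits zero. Then $\lambda\le a_k/r_k$, so $b\lambda\le1$. On each of these paths, the links other than the head have total response at most
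$$4b\lambda\sum_{m<k}r_m\le4b\lambda\cdot\frac{2r_k}{32b}\le\frac{a_k}4.\tag{5}$$
Every held link of level $k$ therefore has response at least $3a_k/4$.

Give the free paths an equilibrium of the set of free paths, and give the blocked paths multiplier zero. A blocked path of level $m$ contains a held link of some level $k<m$, and $3a_k/4>a_m$. Its deficit is thus negative, and we have an equilibrium of $S$.

It remains to bound the responses on $\Pi^*$. A holding path cannot contain the head of $\Pi^*$, since a link of level $j$ on a holding path is held. By (B), a holding path that meets $\Pi^*$ belongs to $X$ and uses the same hub. It then meets $\Pi^*$ exactly in the hub chain.

By (B) again, a free path that meets $\Pi^*$ contains the head of $\Pi^*$. One of its chains therefore ends with $C(X,s)$. Its other chain is disjoint from the arm or hub that contains $X$. So it meets $\Pi^*$ exactly in $C(X,s)$.

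The hub chain of $\Pi^*$ is thus loaded by at most one group, and by (5) its total response is at most $a_j/4$. The own chain either has no load or lies inside a free path of deficit zero. That path has level above $j$, so the total response of the own chain is at most $a_j/2$. Hence $\operatorname{def}(\Pi^*)\ge a_j/4$. □

## 4 The Training Set and the Answers of the Oracle

We now replace every bracket by a block of examples, called a *cell*. Let $\tau_\ell=+1$ if the link $\ell$ is enclosed by an even number of other links, and $\tau_\ell=-1$ otherwise. Put $\kappa_\ell=2^{\tau_\ell}$. The two cells of $\ell$ contain the following numbers of examples, in any order.

| | Positive | Negative |
|---|---|---|
| Forward cell | $\kappa_\ell r'_\ell$ | $r_\ell/\kappa_\ell$ |
| Backward cell | $\kappa_\ell r_\ell$ | $r'_\ell/\kappa_\ell$ |

The forward cell replaces the left bracket if $\ell$ has sign $+1$, and the right bracket otherwise. The total number $M$ of examples in cells is even, and by (2),
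$$M=\frac52\sum_\ell(r_\ell+r'_\ell)\le\frac{15}2Br_L\sum_{i\ge0}16^{-i}=8Br_L=32\cdot64^Lb^{L+3}.\tag{6}$$

Let $N\ge17M$ be even. To the right of the whole string we append a *reservoir* of $N-M$ examples with alternating labels. We place the examples at $1,\dots,N$, and each marker in the corresponding gap. The links of level $L$ have $\tau_\ell=1$, so the positive examples outnumber the negative ones by
$$\frac32\sum_\ell\tau_\ell(r_\ell+r'_\ell)\ge\frac32Br_L\Big(1-3\sum_{i\ge1}16^{-i}\Big)\ge4.\tag{7}$$

**Span and path functions:** For a link $\ell$, let $\phi_\ell$ be $\tau_\ell$ times the indicator of the interval formed by its two cells and everything between them. For a path $\Pi$ of a unit of sign $\sigma$, let $\theta$ and $\theta'$ be the markers at which its own chain and its hub chain end, and put
$$\phi_\Pi(x)=\sigma\big(\mathbf 1[x<\theta]-\mathbf 1[x<\theta']\big).$$
Each of these functions has the form $\phi=\pm\mathbf 1_I$ for an interval $I$. We associate with it the interval hypothesis $h_\phi=\pm(2\cdot\mathbf 1_I-1)$, with the same sign. Then $\phi$ is the average of $h_\phi$ and a constant hypothesis.

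**Lemma 3.**

*(i) The function $\phi_\Pi$ vanishes outside the unit of $\Pi$. Its value on the forward cell of a link $\ell$ minus its value on the backward cell is $1$ if $\ell\in\Pi$, and $0$ otherwise.*

*(ii) Let $A$ be a set of links that contains every link enclosed by one of its members. Suppose a function equals $c_\ell$ on both cells of each $\ell\in A$, where $|c_\ell-\ln\kappa_\ell|\le1/8$, and vanishes on all other examples. Then on the examples it equals $\sum_{\ell\in A}\mu_\ell\phi_\ell$ for some $0\le\mu_\ell\le2$.*

*Proof.* (i) Both markers lie in the unit of $\Pi$, which gives the first claim. The value of $\mathbf 1[x<\theta]$ on the left cell of $\ell$ minus its value on the right cell is 1 if $\ell$ encloses $\theta$, and 0 otherwise. The links that enclose only $\theta$ form the own chain and have sign $\sigma$. Those that enclose only $\theta'$ form the hub chain and have sign $-\sigma$. The second claim now follows from the placement of the forward cells.

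(ii) Let $\ell'$ be the innermost link enclosing $\ell$. Put $\mu_\ell=\tau_\ell(c_\ell-c_{\ell'})$, reading $c_{\ell'}=0$ if $\ell'$ does not exist or is not in $A$. On the cells of each $\ell\in A$ the sum telescopes to $c_\ell$, and elsewhere it vanishes. Since $\tau_{\ell'}=-\tau_\ell$, the number $\mu_\ell$ is within $1/4$ of $\ln2$ or of $2\ln2$. □

**The list:** The oracle will answer with the following hypotheses, in this order:

1. the constant $+1$, then the constant $-1$;
2. the hypotheses $h_{\phi_\ell}$ of all links, by increasing level;
3. the hypotheses $h_{\phi_\Pi}$ of all paths, in the order of Section 3.

The second part forces the two cells of every link to cancel. After that, an interval is affected only by the links that it cuts, and the third part runs the counter.

## 5 Lower Bound for Intervals

We first show that every hypothesis on the list has a large enough edge when its turn comes.

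**Lemma 4.** *Let $1\le\nu\le N/4$ and $\eta\ge N$. If $h^1,\dots,h^t$ are the first $t$ hypotheses on the list, then $\mathbf u^t\cdot\mathbf d^{t-1}\ge4/N$.*

*Proof.* For $t=1$ this is (7). Without capping, $P^1$ is minimized by $d_n\propto e^{-\eta y_n}$. At least $8N/17$ examples are negative, so this distribution is capped, and the constant $-1$ has edge at least $1/2$ under it. This settles $t=2$.

For $t\ge3$ we identify $\mathbf d^{t-1}$ by giving a function $f$ for Lemma 1. Write
$$\langle\phi\rangle=\sum_ny_ne^{-y_nf(x_n)}\phi(x_n).$$
The *signed mass* of a set of examples is this sum for its indicator. When $\langle1\rangle=0$, both constants have edge zero and $h_\phi$ has edge $2\langle\phi\rangle/Z$.

In both cases below, $|f|\le\ln2+\frac1{16}$ and $f$ is constant on the reservoir. Hence $Z\ge N-M\ge16N/17$ and $d_n\le2e^{1/16}/Z\le4/N$, so the distribution is capped. The coefficients of $f$ will sum to at most four times the number of links, which is at most $M\le\eta$.

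*Case 1: $h^t$ belongs to a link $\ell^*$.* Let $A$ be the set of links already used. It contains every link enclosed by $\ell^*$ or by a member of $A$, because enclosed links have lower levels.

Put $f=\ln\kappa_\ell$ on the cells of each $\ell\in A$. The two cells of such a link together have signed mass zero. On all remaining examples put $f=\beta$, where $e^{2\beta}$ is the ratio of positive to negative examples among them. Because of the reservoir this ratio lies in $[\frac89,\frac98]$, so $|\beta|\le\frac1{16}$.

We now have $\langle1\rangle=0$ and $\langle\phi_\ell\rangle=0$ for all $\ell\in A$. All past hypotheses therefore have edge zero. Lemma 3(ii), applied to $f-\beta$, writes $f$ as a nonnegative combination of past hypotheses with coefficient sum at most $|\beta|+2|A|$. So Lemma 1 applies. With $\tau=\tau_{\ell^*}$,
$$\langle\phi_{\ell^*}\rangle=(r_{\ell^*}+r'_{\ell^*})\big(2e^{-\tau\beta}-\tfrac12e^{\tau\beta}\big)\ge2 .$$
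The edge of $h^t$ is thus at least $4/Z\ge4/N$.

*Case 2: $h^t$ belongs to a path $\Pi^*$.* Take the equilibrium of Lemma 2 for the set $S$ of its predecessors. Put $f=\ln\kappa_\ell+\xi_\ell$ on the forward cell of each link $\ell$, $f=\ln\kappa_\ell-\xi_\ell$ on its backward cell, and $f=0$ on the reservoir.

The forward cell of $\ell$ has signed mass
$$r'_\ell e^{-\xi_\ell}-r_\ell e^{\xi_\ell}=r'_\ell-r_\ell-z_\ell(\xi_\ell),$$
and the backward cell has the opposite signed mass. So $\langle1\rangle=0$, and $\langle\phi_\ell\rangle=0$ for every link. By Lemma 3(i) and (3), every path satisfies
$$\langle\phi_\Pi\rangle=\operatorname{def}(\Pi).\tag{8}$$

Now consider $f-2\sum_{\Pi\in S}\lambda_\Pi\phi_\Pi$. It vanishes on the reservoir, and by Lemma 3(i) it takes the same value $c_\ell$ on the two cells of each link $\ell$. Every path of a unit has one of the unit's $B$ links as its head. By (4), the multipliers of the paths of one unit of level $j$ thus sum to at most $(32b)^{1-j}/32$. A link lies in at most one unit of each level. Averaging over its two cells gives
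$$|c_\ell-\ln\kappa_\ell|\le2\sum_{j\ge1}\frac{(32b)^{1-j}}{32}\le\frac18 .$$
Lemma 3(ii) now yields
$$f=\sum_\ell\mu_\ell\phi_\ell+2\sum_{\Pi\in S}\lambda_\Pi\phi_\Pi,\qquad0\le\mu_\ell\le2 .$$
This is a nonnegative combination of past hypotheses with coefficient sum at most $\sum_\ell(2+2\xi_\ell)$. By (8) and the equilibrium conditions, all past edges are at most zero, and those with positive coefficients equal zero. So Lemma 1 applies, and the edge of $h^t$ is $2\operatorname{def}(\Pi^*)/Z\ge4/N$. □

**Theorem 1.** *For every sufficiently large even $N$ there is a labeling of the points $1,\dots,N$ with the following property. Let $0<\epsilon<1/N$, $1\le\nu\le N/4$ and $\eta\ge N$. Then there is an oracle for the class of interval hypotheses, with guarantee $g=P_{\rm LP}$, against which Entropy Regularized LPBoost completes at least*
$$T_N=N^2\,2^{-20\sqrt{\log_2N}-8}$$
*iterations. For all $t\le T_N$ we have $P^t_{\rm LP}\le0<g-\epsilon$, and every combination of $h^1,\dots,h^t$ has training error at least $8/17$.*

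*Proof.* Let $m=\log_2N$ and $k=\lceil\sqrt m\rceil$. Use the construction with $b=2^k$ and $L=\lfloor m/(k+6)\rfloor-3$, which is positive for large $N$. By (6), $17M\le(64b)^{L+3}\le N$, as required. The outermost unit alone contributes $B^L$ hypotheses to the list, and
$$\log_2B^L\ge2k\Big(\frac m{k+6}-4\Big)=2m-\frac{12m}{k+6}-8k\ge2m-20\sqrt m-8 .$$

Let $\mathbf d^*$ be uniform on the reservoir. It is capped. Since the labels there alternate, every interval hypothesis has edge at most $2/(N-M)$ under $\mathbf d^*$. Together with (1), this gives
$$1/N\le P_{\rm LP}\le3/N.$$
By Lemma 4, an oracle with guarantee $P_{\rm LP}$ may therefore answer according to the list. To all other queries it returns a hypothesis of maximum edge.

Every hypothesis on the list is constant on the reservoir. While the list lasts, any combination of these hypotheses misclassifies half of the reservoir, which is at least $8N/17$ examples. Also, all their edges under $\mathbf d^*$ are zero, so $P^t_{\rm LP}\le0<1/N-\epsilon\le g-\epsilon$.

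Finally, Lemma 4 gives $P^q(\mathbf d^{q-1})\ge4/N$ along the list, whereas
$$P^{t-1}(\mathbf d^{t-1})\le P^{t-1}(\mathbf d^*)\le\frac1\eta\ln\frac{17}{16}\le\frac1N .$$
Hence $\delta^t\ge3/N>\epsilon/2$, and the algorithm does not stop before the list is exhausted. □

Given a small $\epsilon$, take $N$ to be the largest even integer below $1/\epsilon$. For $\nu\le N/4$ the standard choice of $\eta$ exceeds $N$. Theorem 1 and the bound of [12] then give
$$\epsilon^{-2}\,2^{-O(\sqrt{\log(1/\epsilon)})}\;\le\;T\;\le\;32\,\epsilon^{-2}\ln\frac1\epsilon .$$
A larger $\eta$ does not help. Neither does a different stopping rule, because the hypotheses received do not yet admit a good combination.

## 6 Iteration Bounds for Stumps and Recombined Intervals

We now show that the lower bound needs both thresholds, and that a small change to the algorithm avoids it. In this section the maximum in $P^t$ and $P^t_{\rm LP}$ may run over any finite set $\mathcal H_t$ of base hypotheses, provided that $h^t\in\mathcal H_t$ and $\mathcal H_{t-1}\subseteq\mathcal H_t$.

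This does not affect the accuracy. Capped distributions satisfy $0\le\Delta(\mathbf d,\mathbf d^0)\le\ln\frac N\nu$. So for the standard choice of $\eta$, as in [12],
$$g\le\min_{q\le T+1}P^q(\mathbf d^{q-1})\le P^T(\mathbf d^T)+\epsilon/2\le P^T_{\rm LP}+\epsilon .$$
We will also use the inequality
$$\delta^t\le P^t(\mathbf d^{t-1})-P^{t-1}(\mathbf d^{t-1}).\tag{9}$$
It says that under $\mathbf d^{t-1}$, some member of $\mathcal H_t$ has an edge at least $\delta^t$ larger than every member of $\mathcal H_{t-1}$.

Call a set $I\subseteq\{1,\dots,T\}$ *spread* if there are thresholds $\theta_t$, $t\in I$, on one feature with the following property. For all $s<t$ in $I$, the examples between $\theta_s$ and $\theta_t$ have weight at least $\delta^t/4$ under $\mathbf d^{t-1}$.

If the distribution never changed, a spread set would have $O(1/\epsilon)$ elements. To control the changes we combine a Pythagorean inequality for the relative entropy, as used in [4, 13], with the dyadic argument of the Rademacher-Menshov maximal inequality.

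**Lemma 5.** *If $\eta\ge1/\epsilon\ge2$, then every spread set has $O(\eta\ln^3\eta)$ elements.*

*Proof.* Each $\mathbf d^s$ has positive entries, because the entropy has infinite slope at zero and $\mathbf d^0$ is capped. The function $P^s-\frac1\eta\Delta(\cdot,\mathbf d^s)$ is convex. Along the simplex it has the same directional derivatives at $\mathbf d^s$ as $P^s$, so it is also minimized at $\mathbf d^s$. For $s\le t$ this gives
$$\Delta(\mathbf d^t,\mathbf d^s)\le\eta\big(P^s(\mathbf d^t)-P^s(\mathbf d^s)\big)\le\eta\big(P^t(\mathbf d^t)-P^s(\mathbf d^s)\big)\le\eta(\delta^{s+1}-\delta^{t+1}).$$

Fix $\delta>0$, and let $t_0<\dots<t_{K-1}$ be the elements of the spread set with $\delta<\delta^t\le2\delta$. Assume $K\ge2$, put $J=\lceil\log_2K\rceil$, and let $\mathbf v^i$ be the entrywise square root of $\mathbf d^{t_i-1}$. The squared Hellinger distance is at most the relative entropy, so
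$$\|\mathbf v^{i'}-\mathbf v^i\|_2^2\le\eta(\delta^{t_i}-\delta^{t_{i'}})\qquad(i\le i').$$

Consider the increments of $\mathbf v$ over the dyadic blocks $[c2^j,(c+1)2^j]\subseteq[0,K-1]$, where $0\le j<J$. For each $j$, their squared norms sum to at most $\eta\delta$. Every difference $\mathbf v^i-\mathbf v^0$ is a sum of at most $J$ distinct such increments. Applying the Cauchy-Schwarz inequality in each coordinate, we obtain
$$\sum_n\max_i(v^i_n-v^0_n)^2\le J^2\eta\delta .$$
The weights $D_n=\max_id_n^{t_i-1}$ therefore sum to at most $2+2J^2\eta\delta$.

Sort the $K$ thresholds. Each of the $K-1$ gaps between neighbors has $D$-weight at least $\delta/4$. Thus
$$K\le1+8/\delta+8\eta\lceil\log_2K\rceil^2 .$$
For $\delta\ge\epsilon/2$ we have $8/\delta\le16\eta$, and the inequality implies $K=O(\eta\ln^2\eta)$. Since $\epsilon/2<\delta^t\le2$ for $t\le T$, it suffices to sum over $O(\ln\eta)$ values of $\delta$. □

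For interval hypotheses we define the *recombining variant* of Algorithm 1. Its set $\mathcal H_t$ consists of all interval hypotheses whose two thresholds occur among the thresholds of $h^1,\dots,h^t$.

**Theorem 2.** *Let $\epsilon\le1/2$, $1\le\nu\le N/2$ and $\eta=\frac2\epsilon\ln\frac N\nu$. For every training set and every oracle with guarantee $g$, the following algorithms stop with soft margin at least $g-\epsilon$.*

*(i) With stumps on $p$ features, Entropy Regularized LPBoost stops after $O(p\,\eta\ln^3\eta)$ iterations.*

*(ii) With interval hypotheses on the line, the recombining variant stops after $T=O(\eta\ln^3\eta)$ iterations. Its output can be written with at most $2T+2$ hypotheses.*

*Proof.* The assumptions imply $\eta\ge1/\epsilon\ge2$, and the claim about the soft margin was shown above.

(i) Divide the iterations into $2p$ sets according to the feature and the sign of the stump. Let $s<t$ be in the same set. By (9), $(\mathbf u^t-\mathbf u^s)\cdot\mathbf d^{t-1}\ge\delta^t$. The two stumps differ only between their thresholds, so the examples there have weight at least $\delta^t/2$. Each set is therefore spread, and Lemma 5 applies.

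(ii) Let $2\le t\le T$ and let $h$ have the largest edge in $\mathcal H_t$ under $\mathbf d^{t-1}$. Suppose each of its two thresholds could be moved to a threshold of $h^1,\dots,h^{t-1}$ across examples of weight less than $\delta^t/4$. The resulting hypothesis would lie in $\mathcal H_{t-1}$, and its edge would differ from that of $h$ by less than $\delta^t$. This contradicts (9).

So some threshold $\theta_t$ of $h$ is separated from all earlier thresholds by weight at least $\delta^t/4$. Taking $\theta_1$ to be either threshold of $h^1$, we see that $\{1,\dots,T\}$ is spread. Finally, all members of $\mathcal H_T$ are constant on each of at most $2T+1$ common pieces of the line. Carathéodory's theorem gives the size of the output. □

The exponent of $1/\epsilon$ in Theorem 2 is optimal. Take $N$ points with alternating labels, where $N$ is the largest even integer below $1/\epsilon$, and divide them into $N/2$ adjacent pairs. The thresholds of fewer than $N/8$ hypotheses split fewer than half of the pairs. The uniform distribution on the unsplit pairs is capped when $\nu\le N/2$, and every hypothesis built from these thresholds has edge zero under it. On the other hand, $P_{\rm LP}>\epsilon$ by (1).

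## 7 Conclusion

We determined the worst-case exponent of $1/\epsilon$ for Entropy Regularized LPBoost on two of the simplest base classes, in the oracle model of [12]. It is 1 for stumps and 2 for intervals. The lower bound relies on the fact that past edges are constrained only by inequalities, so a hypothesis can lose its weight and the distribution can move back. If all past edges are instead constrained to equal zero, as in the totally corrective update of [4], then each new hypothesis of positive edge is linearly independent of the earlier ones, and there can be at most $N$ of them.

Two limitations remain. First, Theorem 1 is asymptotic. We have not optimized its constants, and $T_N$ exceeds $N$ only far beyond practical sample sizes. We do not know whether the factor $2^{O(\sqrt{\log N})}$ is necessary. Second, our oracle need not return a hypothesis of maximum edge. Theorem 2 holds for maximum edge oracles too, but the worst case of the unmodified algorithm on intervals with such an oracle is open. Any bound of order $\epsilon^{-2+c}$ with $c>0$ there, up to logarithmic factors, would combine with Theorem 1 to separate the two oracles discussed in [12].
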